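# Exact Constants for Learning Partial Concept Classes and Universal Rates Under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Avital, Efremenko and Hanneke (2026) bounded the sample complexity of partial concept classes under Massart noise, and identified the classes whose optimal universal rate is $\log(n)/n$. Their sample complexity bounds do not match, and the constant in their universal rate depends on the distribution. We determine the leading term in both problems, including its constant. Let $\beta$ be the noise bound and $\lambda=\log\frac{1-\beta}{\beta}$. For every partial class with finite VC dimension $d$ and infinite star number, the minimax excess error is $(1+o(1))L(n)/(\lambda n)$, where $e^{L(n)}$ is the largest number of realizable patterns on $n$ points in a Hamming ball of radius $d$. The corresponding formula holds for the PAC sample complexity. For every class, of any VC dimension, the optimal coefficient of $\log(n)/n$ in the universal learning curve is exactly $\alpha(H)/\lambda$, where $\alpha(H)$ is a real-valued refinement of the infinite star tree. A single learner attains it without knowing $\beta$. For halfspaces in $\mathbb R^D$, both the minimax and the universal coefficient equal $\lfloor D/2\rfloor/\lambda$.

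## 1. Introduction

Under Massart noise, each label disagrees with the Bayes classifier with probability at most $\beta<1/2$. Rates close to $1/n$ remain possible, but many classes pay an extra logarithmic factor. Avital et al. (2026) studied this factor in two extensions of the PAC model. For a partial concept class with VC dimension $d$ and star number $\mathfrak s$, and for fixed $\beta$, they placed the sample complexity between the orders

$$\frac{d+\log\min\{1/\varepsilon,\mathfrak s\}+\log(1/\delta)}{\varepsilon}\qquad\text{and}\qquad\frac{d\,\log\min\{1/\varepsilon,\mathfrak s\}\,\log(1/\delta)}{\varepsilon}.$$

In universal learning, the distribution is fixed as the sample grows. There they showed that the optimal rate is $\log(n)/n$ precisely when the class has an infinite star tree and no infinite VCL tree.

These results say when the logarithm appears. We determine its coefficient, which turns out to be a combinatorial parameter of the class divided by the log-odds of the noise. We make three contributions.

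1. We determine the minimax excess error of partial concept classes, with the exact leading constant and an explicit remainder.
2. We do the same for the PAC sample complexity, and close the gap displayed above for each class.
3. We determine the optimal distribution-free coefficient of $\log(n)/n$ in universal learning for every class, and find all the values it can take.

### 1.1. Background and Preliminaries

A partial concept class is a nonempty set $H\subseteq\{0,1,\star\}^{\mathcal X}$, where $\star$ means "undefined". Total classes are a special case. For $x\in\mathcal X^N$, with repetitions allowed, the set of *patterns* is

$$H[x]=\{(h(x_1),\dots,h(x_N)):h\in H\}\cap\{0,1\}^N.$$

The VC dimension is the supremum of the $N$ for which some $H[x]$ is the whole cube. The star number $\mathfrak s$ is the supremum of the $N$ for which some $H[x]$ contains a vector and all $N$ of its neighbors. The *flip set* of $v$ relative to a center $c$ is $\{i:v_i\ne c_i\}$, and its size is $|v\oplus c|$.

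For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $h^\star$ be the Bayes classifier and $\beta_x=\mathbf P[Y\ne h^\star(X)\mid X=x]$. The excess error of a classifier is

$$\mathrm{ex}_P(h)=er_P(h)-er_P(h^\star)=\mathbb E\big[(1-2\beta_X)\mathbb 1\{h(X)\ne h^\star(X)\}\big].$$

For a learner $\hat h_n$ trained on $n$ independent examples, $\mathcal E(n,P)=\mathbb E\,\mathrm{ex}_P(\hat h_n)$.

**Definition 1** (Massart noise; Avital et al., 2026). Suppose $\beta_X\le\beta$ almost surely. Then $P$ is *weakly $\beta$-bounded* if, for every $N$, almost surely $(h^\star(X_i))_{i\le N}\in H[X_1,\dots,X_N]$. It is *strongly $\beta$-bounded* if $\inf_{h\in H}\mathbf P[h(X)\ne h^\star(X)]=0$.

The strong condition implies the weak one, by a union bound. Our upper bounds assume the weak condition, and our lower bounds use distributions satisfying the strong one. Every result therefore holds under either definition.

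**Definition 2** (Shallow entropy). Let $\Pi_H(n,k)$ be the largest number of elements of $H[x]$ in a Hamming ball of radius $k$, over all $N\le n$, all $x\in\mathcal X^N$ and all centers in $\{0,1\}^N$. If $H$ has VC dimension $d$, set $L(n)=\log\Pi_H(n,d)$.

For $n\ge d\geq 1$, Appendix A gives

$$\max\big\{d\log2,\ \log(1+\min\{\mathfrak s,n\})\big\}\le L(n)\le d\log\big(e\min\{n/d,\,2\mathfrak s\}\big).\tag{1}$$

**Definition 3** (Tree density). For $a>0$, an *$a$-node of size $N$* is a pair $(x,F)$, where $x\in\mathcal X^N$ and $F\subseteq\{0,1\}^N$ has at least $N^a$ elements and lies in a Hamming ball of radius $\sqrt{\log N}$.

An *infinite $a$-dense tree* for $H$ is a rooted tree in which each vertex at depth $j=1,2,\dots$ carries an $a$-node $(x,F)$ of size at least $j$, and has one outgoing edge for each $v\in F$. That edge assigns the labels $v$ to $x$. The assignments along any finite path from the root must be realized by a single $h\in H$.

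The *tree density* $\alpha(H)$ is the supremum of the $a$ for which such a tree exists, with $\sup\emptyset=0$.

**Measurability Assumptions and Additional Notation.** We assume that $\mathcal X$ is Polish and that $H$ has a jointly Borel parameterization by a Polish space. The sets $\{x:v\in H[x]\}$ are then universally measurable, which is all that Theorems 1 and 2 need. Logarithms are natural, and $\mathrm{Log}\,t=\max\{1,\log t\}$. Throughout, $\beta\in(0,1/2)$ and

$$\gamma=1-2\beta,\qquad\lambda=\log\frac{1-\beta}{\beta},\qquad K=\gamma\lambda,\qquad\omega(t)=\sqrt{\frac{\mathrm{Log}\,t}{t}}.$$

We have $2\gamma\le\lambda\le\gamma/\beta$, and $\omega$ decreases to zero. Unless stated otherwise, $C$ denotes a constant that depends only on $\beta$ and may change from line to line.

### 1.2. Related Work

**Massart Noise.** Massart & Nédélec (2006) found the worst-case order of the excess error over VC classes. Refinements are due to Giné & Koltchinskii (2006), Raginsky & Rakhlin (2011) and Hanneke (2016). Zhivotovskiy & Hanneke (2018) characterized the order for total classes by a local entropy, under regularity conditions. Hanneke et al. (2026) removed the logarithm under Tsybakov noise, for exponents that exclude the Massart case. Li et al. (2026) treat multiclass Massart noise up to logarithmic factors. To our knowledge, no earlier work identifies the leading constant for general classes, even total ones.

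**Partial Concept Classes.** The modern theory begins with Alon et al. (2021). The optimal realizable sample complexity is due to Aden-Ali et al. (2023), and the optimal agnostic one to Zou (2026), building on Mathiasen et al. (2026). These results do not give fast rates at a constant noise level. The closest bounds to ours are Theorems 1 and 2 of Avital et al. (2026).

**Universal Learning.** Bousquet et al. (2021) classified the realizable rates, Hanneke & Moran (2026) the agnostic rates, and Avital et al. (2026) the Massart rates, using the star trees of Hanneke et al. (2024). Bousquet et al. (2023) asked for distribution-free coefficients in learning curves, and determined the realizable coefficient of $1/n$ up to a constant factor. Theorem 3 answers the corresponding question for $\log(n)/n$ exactly.

**Techniques.** We use several known ideas.

- $\Pi_H$ is a form of shallow-cell complexity, and our counting lemma combines shifting with the sampling method of Clarkson & Shor (1989). Kupavskii & Zhivotovskiy (2020) connect such geometric quantities to learning.
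- Our soft predictor is a transductive progressive mixture (Yang & Barron, 1999; Catoni, 2004). Its high-probability analysis uses the two-martingale argument of Aden-Ali et al. (2023).
- Abstaining and then relearning on the abstention region follows Bousquet & Zhivotovskiy (2021).
- The lower bound relates prediction error to information gain (Haussler et al., 1994), in the manner of all-or-nothing arguments (Reeves et al., 2019; Niles-Weed & Zadik, 2021).
- The universal learner uses the pattern-avoidance games of Bousquet et al. (2021), and enumerates labelings as in Hanneke & Moran (2026).

## 2. Main Results

**Learning Partial Concept Classes under Massart Noise.** Let $R_n=\inf_{\hat h_n}\sup_P\mathcal E(n,P)$, where $P$ ranges over the $\beta$-bounded distributions.

**Theorem 1.** *For every partial class of VC dimension $1\le d<\infty$ and every $n\ge d$,*

$$\big|\,\lambda nR_n-L(n)\,\big|\le C\sqrt{d\,L(n)\,\mathrm{Log}\big(L(n)/d\big)}.$$

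*In particular, if $\mathfrak s=\infty$, then $R_n=(1+o(1))\,L(n)/(\lambda n)$.*

The relative error is at most $C\omega(L(n)/d)$, so the approximation is uniform over classes.

**Sample Complexity.** Let $\mathcal M(\varepsilon,\delta)$ be the least $n$ for which some learner has excess error at most $\varepsilon$ with probability at least $1-\delta$ under every $\beta$-bounded distribution. Write $L_\varepsilon=L(\lceil d/\varepsilon\rceil)$.

**Theorem 2.** *For every partial class of VC dimension $1\le d<\infty$ and all $\varepsilon,\delta\in(0,1)$, the following hold.*

*(a) For each $\zeta\in(0,1)$ there is $M$, depending only on $\beta$ and $\zeta$, such that if $\delta\le1-\zeta$ and $L_\varepsilon\ge M(d+\log(1/\delta))$, then*

$$(1-\zeta)\frac{L_\varepsilon}{\lambda\varepsilon}\le\mathcal M(\varepsilon,\delta)\le(1+\zeta)\frac{L_\varepsilon}{\lambda\varepsilon}.$$

*(b) With an absolute implied constant,*

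$$\mathcal M(\varepsilon,\delta)=O\left(\frac{L_\varepsilon+d\log(e/\gamma)+\log(1/\delta)}{\gamma\varepsilon}\right).$$

*(c) If $d\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, then $\mathcal M(\varepsilon,\delta)=\Theta\big((L_\varepsilon+\log(1/\delta))/\varepsilon\big)$, with constants depending only on $\beta$.*

For $\varepsilon\le\gamma$, (1) bounds the numerator in (b) by $O(d\,\mathrm{Log}\min\{1/\varepsilon,\mathfrak s/\gamma\}+\log(1/\delta))$. The upper bound of Avital et al. (2026) has the product of these two terms.

**Universal Rates under Massart Noise.** The next theorem makes no assumption on the VC dimension.

**Theorem 3.** *For every total or partial class $H$,*

$$\min_{(\hat h_n)}\ \sup_{P\ \beta\text{-bounded}}\ \limsup_{n\to\infty}\ \frac{n}{\log n}\,\mathcal E(n,P)=\frac{\alpha(H)}{\log\frac{1-\beta}{\beta}}.$$

*One learner attains the minimum for all $\beta\in(0,1/2)$ simultaneously.*

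The next proposition places $\alpha$ within the classification of Avital et al. (2026), and shows that its range is exactly $\{0\}\cup[1,\infty]$.

**Proposition 4.**

1. *If $H$ has an infinite star tree, then $\alpha(H)\ge1$. Otherwise $\alpha(H)=0$.*
2. *If $1\le d<\infty$, then $\alpha(H)\le\limsup_n L(n)/\log n\le d$.*
3. *Every real $a\ge1$ is the tree density of a total VC class. There is also a total class with $\alpha=\infty$ and no infinite VCL tree.*
4. *For affine halfspaces in $\mathbb R^D$ with $D\ge2$, we have $L(n)=\lfloor D/2\rfloor\log n+O_D(1)$ and $\alpha=\lfloor D/2\rfloor$.*

Thus, among the classes with universal rate $\log(n)/n$, a distribution-free coefficient exists exactly when $\alpha<\infty$, and both cases occur. The inequality $\alpha\le\limsup L(n)/\log n$ can be strict: singletons on $\mathbb N$ have $L(n)=\log(n+1)$ and $\alpha=0$.

## 3. Transductive Learning Algorithm and Sample Complexity

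The learner runs exponential weights over the patterns on the sample and the test point. A confident mistake lowers the logarithmic potential, in expectation, by about $\lambda$ times its excess cost. This is the source of the factor $1/\lambda$.

Two further steps are needed. A short initial phase at half the learning rate reduces the starting potential from the global entropy to about $L(n)$. Then the points with uncertain votes, where rounding would lose a constant factor, are relearned from a small fresh sample.

---

**Algorithm 1** (class $H$, noise bound $\beta$, parameter $\eta$, sample of size $n$)

*Subroutine $\mathrm{SOFT}(H,\eta,S)$, for a sample $S$ of size $n$:*

1. For a sequence $(x_i,y_i)_{i\le N}$, put $m=\lceil\eta N\rceil$. Let $\lambda_i=\lambda/2$ for $i\le m$ and $\lambda_i=\lambda$ for $i>m$. For $v\in H[x]$, set $w_i(v)=\exp\big(-\sum_{j\le i}\lambda_j\mathbb 1\{v_j\ne y_j\}\big)$.
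2. The *vote* at a position $i>m$ is $\sum_v w_{i-1}(v)v_i\big/\sum_vw_{i-1}(v)$, or $1/2$ if $H[x]=\emptyset$. It does not use $y_i$.
3. For a test point $x$, take the first $N-1$ examples of $S$ together with $x$. Let $f_N(x)$ be the average vote at the position of $x$, over all orderings of these $N$ items that put $x$ after position $m$.
4. Return the average of $f_N$ over $n-\lceil\eta n\rceil<N\le n$.

*Main procedure:*

1. If $n<8/\eta$, return any classifier. Otherwise split the sample into $S_1$ and $S_2$, with $|S_2|=\lceil\eta n\rceil$.
2. Let $g_1=\mathrm{SOFT}(H,\eta,S_1)$ and $U=\{x:\eta<g_1(x)<1-\eta\}$.
3. Form $H_U$ and $S_{2,U}$ by setting all concept values and all labels outside $U$ to $0$. Let $g_2=\mathrm{SOFT}(H_U,1/8,S_{2,U})$.
4. Predict $\mathbb 1\{g_1\ge1/2\}$ outside $U$ and $\mathbb 1\{g_2\ge1/2\}$ on $U$.

---

**Theorem 5.** *Let $d\ge\max\{1,\mathrm{VC}(H)\}$, let $0<\eta\le\beta/4$, and let $P$ be weakly $\beta$-bounded. Algorithm 1 satisfies*

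$$\lambda n\,\mathcal E(n,P)\le(1+C\eta)\log\Pi_H(n,d)+\frac{Cd}{\eta}\log\frac1{\gamma\eta}.$$

*With probability at least $1-\delta$, the quantity $\lambda n\,\mathrm{ex}_P(\hat h_n)$ is at most the same expression plus $C\eta^{-2}\log(2/\delta)$. For $\beta\ge1/4$, the constant $C$ is absolute.*

For the lower bounds we must turn an arbitrary family of patterns in a small ball into a hard problem, losing only a vanishing fraction of its entropy. We extract a regular tree of flip sets, and give each coordinate a mass proportional to the entropy of the choice it represents. All the choices then become identifiable at nearly the same sample size. Slightly before that size, no learner recovers a noticeable part of the flip set.

**Lemma 6.** *There are $t_0$ and $C$, depending only on $\beta$, with the following property. Let $F\subseteq\{0,1\}^N$ lie in a ball of integer radius $k\ge1$. Put $L=\log|F|$ and $t=L/k$, and suppose $t\ge t_0$ and $n\ge(1+2/K)Nt$. Then there are a prior on $F$ and a measure $\mu$ on $[N]$, of total mass at most $2Nt/(Kn)$, for which the following holds.*

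*Draw $V$ from the prior, and then $n$ conditionally independent observations. With probability $\mu(j)$, an observation is $(j,Y)$, where $Y$ is $V_j$ flipped with probability $\beta$. Otherwise it is blank. For every possibly randomized estimator $\hat V\in\{0,1\}^N$, the variable $\xi=nK\mu\{j:\hat V_j\ne V_j\}/L$ satisfies*

$$\mathbb E\xi\ge1-C\omega(t),\qquad\mathbf P\big[\xi\le1-C\omega(t)^{1/4}\big]\le C\omega(t)^{1/4}.\tag{2}$$

Appendices B and C prove these two results. Appendix D deduces Theorems 1 and 2.

## 4. Universal Rates

Theorem 3 is the combination of the following two statements.

**Theorem 7.** *There is a learner such that, for every $\beta$ and every weakly $\beta$-bounded $P$, we have $\limsup_n\frac n{\log n}\mathcal E(n,P)\le\alpha(H)/\lambda$.*

**Theorem 8.** *For every learner and every $0<a<\alpha(H)$, some strongly $\beta$-bounded $P$ has $\limsup_n\frac n{\log n}\mathcal E(n,P)\ge a/\lambda$.*

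For the upper bound, fix $a>\alpha(H)$. We use a game in which an adversary presents $a$-nodes and the learner answers with one pattern from each. Running a winning strategy on a batch of $b$ examples yields a partial class with fewer than $N^a$ patterns in every small ball.

The batch size that is needed depends on $P$. In the proof of Avital et al. (2026), it enters the final bound through a factor $b2^b$. Here it adds only a constant to the entropy $a\log n$. We also combine batches by a majority vote on *patterns*, which adds $\log2$ to the entropy, whereas the usual analysis of a vote on predictions loses a constant factor.

For the lower bound, we place Lemma 6 at widely separated depths of a random branch of an $a$-dense tree. The proofs are in Appendices E and F.

## 5. Conclusion

In both the minimax and the universal setting, the leading term under Massart noise is an entropy of small Hamming balls divided by $n\log\frac{1-\beta}{\beta}$. Our exact asymptotics concern fixed $\beta$, and our learners are improper and not designed to be efficient. We do not determine the exact constant when the rate is $1/n$, which includes the minimax problem for a fixed class with finite star number.

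## Impact Statement

This work is mathematical, and we foresee no direct societal consequences.

## A. Deferred Preliminaries

**Lemma 9.** *Let $d\ge\max\{1,\mathrm{VC}(H)\}$.*

*(i) For $x\in\mathcal X^N$, $c\in\{0,1\}^N$ and $q\in(0,1)$,*

$$\sum_{v\in H[x]}(1-q)^{|v\oplus c|}\le q^{-d}\,\Pi_H(N,d).$$

*(ii) For $d\le m\le n$, we have $\Pi_H(n,d)\le(en/m)^d\,\Pi_H(m,d)$.*

**Proof.** (i) The flip sets relative to $c$ form a family of VC dimension at most $d$. A down-shift in coordinate $i$ replaces each member $A$ by $A\setminus\{i\}$ unless the latter is already present. It is injective and creates no new shattered set. Repeated down-shifts end in a downward closed family, all of whose members are shattered. So there is an injection $A\mapsto s(A)\subseteq A$ with $|s(A)|\le d$.

Let $R\subseteq[N]$ contain each coordinate independently with probability $q$. Then $\mathbf P[A\cap R=s(A)]\ge q^d(1-q)^{|A|}$. The sets $A$ for which this event occurs give distinct patterns on $R$ within distance $d$ of $c|_R$, so there are at most $\Pi_H(N,d)$ of them. Take expectations.

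(ii) Take a ball attaining $\Pi_H(n,d)$, on $N$ coordinates. We may assume $N>m$. A uniform $m$-subset of the coordinates contains a given flip set with probability at least $\binom md/\binom Nd\ge(m/(en))^d$. The flip sets it contains give distinct patterns on it. ∎

**Proof of (1).** A shattered set and a star give the two lower bounds. The volume of the ball gives $L(n)\le d\log(en/d)$.

For the last bound, the patterns in a ball of radius $d$ are within distance $2d$ of any one of them, say $v_0$. Choose a minimal collection of their flip sets relative to $v_0$ that covers the union of all these flip sets. Each chosen set has a private coordinate, and these coordinates form a star. The union therefore has at most $2d\mathfrak s$ coordinates, and Sauer's lemma bounds the number of patterns by $(2e\mathfrak s)^d$. ∎

## B. Excess Error Bound of the Transductive Learning Algorithm

For $b\in[0,\beta]$ and $\pi\in[0,1]$, define

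$$\phi_b(\pi)=-(1-b)\log\Big(1-\frac{\gamma\pi}{1-\beta}\Big)-b\log\Big(1+\frac{\gamma\pi}\beta\Big).$$

The *loss* of a vote $p\in[0,1]$ at $x$ is $\phi_{\beta_x}(|p-h^\star(x)|)$. For $f:\mathcal X\to[0,1]$, let $\mathcal R(f)$ be its expected loss under $P$.

**Lemma 10.** *The function $\phi_b$ is convex and nondecreasing, with $\phi_b(0)=0$ and $\phi_b(1)=(1-2b)\lambda$. Moreover:*

*(i) $\phi_b(\pi)\ge2\gamma^2\pi^2$ and $\phi_\beta(\pi)\le K\pi^2/(2\beta)$;*

*(ii) $\phi_b(1-\eta)\ge(1-\eta/\beta)(1-2b)\lambda$;*

*(iii) $\phi_b(1/2)\ge(\beta/2)(1-2b)\lambda$.*

**Proof.** Convexity and the endpoint values are immediate. We have

$$\phi_\beta'(\pi)=\frac{\gamma^2\pi}{(1-\beta-\gamma\pi)(\beta+\gamma\pi)},\qquad\phi_b(\pi)=\phi_\beta(\pi)+(\beta-b)\log\frac{1+\gamma\pi/\beta}{1-\gamma\pi/(1-\beta)}.$$

The first denominator lies in $[\beta/2,1/4]$, the logarithm is nonnegative and increasing, and $K\ge2\gamma^2$. This gives monotonicity and (i).

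For (ii), use convexity and $\phi_b'(1)=\frac{\gamma(1-b-\beta)}{\beta(1-\beta)}\le(1-2b)\lambda/\beta$.

At $\pi=1/2$ the logarithm equals $\lambda$. So $\phi_b(1/2)\ge\gamma^2/2+(\beta-b)\lambda$, and (iii) follows from $\gamma\ge\beta\lambda$. ∎

In particular, the loss is a convex function of the vote, with values in $[0,\lambda]$.

**Lemma 11.** *Let $P$ be weakly $\beta$-bounded, $\eta\le1/8$, $n\ge1/\eta$ and $q=\eta\gamma^2/2$. Write $v^\star=(h^\star(X_i))_{i\le N}$, and suppose that*

$$\mathbb E\sum_{v\in H[X_1,\dots,X_N]}(1-q)^{|v\oplus v^\star|}\le e^B\quad\text{for all }N\le n.$$

*Then $f=\mathrm{SOFT}(H,\eta,S)$ satisfies $n\,\mathbb E\mathcal R(f)\le(1+C\eta)B$. With probability at least $1-\delta$,*

$$n\mathcal R(f)\le(1+C\eta)B+C\eta^{-2}\log(3/\delta).$$

**Proof.** Write $Z_i=(X_i,Y_i)$ and $J=\{N:n-\lceil\eta n\rceil<N\le n\}$. Fix $N\in J$ and let $m=\lceil\eta N\rceil$. Then $N-m\ge(1-3\eta)n$. Define the potential $W_i=\sum_vw_i(v)/w_i(v^\star)$. Since $v^\star$ is almost surely a pattern, $W_i\ge1$.

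*Step 1: localization.* Condition on the instances. A coordinate $i\le m$ with $v_i\ne v_i^\star$ multiplies $w(v)/w(v^\star)$ by an independent factor whose mean is

$$(1-\beta_{X_i})e^{-\lambda/2}+\beta_{X_i}e^{\lambda/2}\le2\sqrt{\beta(1-\beta)}\le\rho:=1-\gamma^2/2.$$

Hence $\mathbb EW_m\le\mathbb E\sum_v\rho^{|A_v\cap[m]|}$, where $A_v$ is the flip set of $v$ relative to $v^\star$. By exchangeability, we may replace $[m]$ by an independent uniform $m$-subset $R$ of $[N]$.

For fixed $A$, the variable $|A\cap R|$ is distributed as the number of marked items in $|A|$ draws without replacement from $N$ items, of which $m$ are marked. Sampling with replacement can only increase the mean of a convex function of this count (Hoeffding, 1963, Theorem 4). Thus $\mathbb E\rho^{|A\cap R|}\le(1-(1-\rho)m/N)^{|A|}\le(1-q)^{|A|}$, and $\mathbb EW_m\le e^B$.

*Step 2: cumulative loss.* For $i>m$, let $\pi_i$ be the distance between the vote and $v^\star_i$, and let $D_i=\log(W_{i-1}/W_i)$. The ratio $W_i/W_{i-1}$ equals $1-\gamma\pi_i/(1-\beta)$ if $Y_i=v_i^\star$, and $1+\gamma\pi_i/\beta$ otherwise.

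Given all instances and the earlier labels, $D_i$ therefore has mean $\varphi_i:=\phi_{\beta_{X_i}}(\pi_i)$, and $|D_i|\le\gamma\pi_i/\beta$. Put $\theta=4\beta^2\eta\le1$. By Hoeffding's lemma and Lemma 10(i), the conditional mean of $e^{-\theta D_i}$ is at most

$$\exp\Big(-\theta\varphi_i+\frac{\theta^2\gamma^2\pi_i^2}{2\beta^2}\Big)\le e^{-\theta(1-\eta)\varphi_i}.$$

Let $\Phi=\sum_{i>m}\varphi_i$. Since $\sum_{i>m}D_i\le\log W_m$, iterated conditioning gives

$$\mathbb Ee^{\theta(1-\eta)\Phi}\le\mathbb E\Big[W_m^\theta\prod_{i>m}e^{\theta((1-\eta)\varphi_i-D_i)}\Big]\le\mathbb EW_m^\theta\le e^{\theta B}.\tag{3}$$

*Step 3: leave-one-out loss.* The rule defining $f_N$ is symmetric in its training examples. Let $G_N$ be its average leave-one-out loss on $Z_1,\dots,Z_N$. By convexity of the loss, $(N-m)G_N$ is at most the average of $\Phi$ over all orderings of these examples.

Each ordering satisfies (3). So Jensen's inequality gives, for $\bar G=|J|^{-1}\sum_{N\in J}G_N$,

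$$\mathbb E\exp\big(\theta(1-4\eta)n\bar G\big)\le e^{\theta B}.\tag{4}$$

Convexity also gives $\mathcal R(f)\le|J|^{-1}\sum_J\mathcal R(f_N)$, and exchangeability gives $\mathbb E\mathcal R(f_N)=\mathbb EG_N$. The bound in expectation follows from (4).

*Step 4: deviations.* Let $\ell_N\in[0,\lambda]$ be the loss of $f_N$ at $X_N$. Its mean given $Z_1,\dots,Z_{N-1}$ is $\mathcal R(f_N)$.

Let $\mathcal G_N$ be generated by the multiset $\{Z_1,\dots,Z_N\}$ and by $Z_{N+1},\dots,Z_n$. Then $\mathcal G_N\subseteq\mathcal G_{N-1}$, the variable $\ell_N$ is $\mathcal G_{N-1}$-measurable, and $\mathbb E[\ell_N\mid\mathcal G_N]=G_N$.

A variable $T\in[0,1]$ satisfies $\mathbb Ee^{sT}\le\exp((e^s-1)\mathbb ET)$ for all real $s$. Apply this to $\ell_N/\lambda$, forward in $N$ with $s=-\eta$ and backward with $s=\eta$. Put $u=\log(3/\delta)$. By Markov's inequality, applied also to (4), each of the following fails with probability at most $\delta/3$:

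$$(1-e^{-\eta})\sum_J\mathcal R(f_N)\le\eta\sum_J\ell_N+\lambda u,$$

$$\eta\sum_J\ell_N\le(e^\eta-1)\sum_JG_N+\lambda u,\qquad(1-4\eta)n\bar G\le B+u/\theta.$$

Since $|J|\ge\eta n$ and $1-e^{-\eta}\ge\eta/2$, together they give

$$n\mathcal R(f)\le\frac{e^\eta}{1-4\eta}\Big(B+\frac u\theta\Big)+\frac{4\lambda u}{\eta^2}.\qquad∎$$

**Proof of Theorem 5.** If $n<8/\eta$, the claims follow from $\mathrm{ex}_P\le1$. Otherwise $n_1=|S_1|\ge(1-2\eta)n\ge1/\eta$ and $n_2=|S_2|\ge8$. By Lemma 9(i), Lemma 11 applies to $g_1$ with

$$B_1=\log\Pi_H(n,d)+d\log\frac2{\eta\gamma^2}.$$

Condition on $S_1$ and write $r_1=\mathcal R(g_1)$. On $U$ we have $|g_1-h^\star|>\eta$, so Lemma 10(i) gives $P_{\mathcal X}(U)\le r_1/(2\gamma^2\eta^2)$.

The law of $(X,Y\mathbb 1_U(X))$ is weakly $\beta$-bounded for $H_U$. Put $s=\gamma^2\eta^3$. If $T$ of $N\le n_2$ instances fall in $U$, Sauer's lemma bounds the number of patterns of $H_U$ by $\sum_{j\le d}\binom Tj\le s^{-d}(1+s)^T$. Also $\mathbb E(1+s)^T\le\exp(sn_2P_{\mathcal X}(U))$. So Lemma 11 applies to $g_2$ with

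$$B_2=d\log(1/s)+\eta n_2r_1/2.$$

Let $r_2$ be the expected loss of $g_2$ under this modified law. Its conditional mean is at most

$$\frac{Cd}{\eta n}\log\frac1{\gamma\eta}+C\eta r_1.$$

With conditional probability at least $1-\delta/2$, the same bound holds for $r_2$ itself after adding $C\log(6/\delta)/(\eta n)$.

A mistake outside $U$ has $|g_1-h^\star|\ge1-\eta$, and a mistake in $U$ has $|g_2-h^\star|\ge1/2$. Parts (ii) and (iii) of Lemma 10 give

$$\lambda\,\mathrm{ex}_P(\hat h_n)\le\frac{r_1}{1-\eta/\beta}+\frac2\beta\,r_2.$$

Substituting the bounds on $r_2$ and then on $r_1$ proves both claims. All the constants used are bounded in terms of $1/\beta$, so they are absolute for $\beta\ge1/4$. ∎

## C. Proof of Lemma 6

Identify patterns with their flip sets relative to the center $c$ of the ball. Write $\omega=\omega(t)$. We take $t_0\ge e$ large, so that

$$k\log t=L\omega^2,\qquad1/\omega\le\sqrt t,\qquad N\ge k.$$

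*Step 1: a regular subfamily.* Pad $[N]$ to a multiple of $k$ and partition it at random into $k$ equal parts, each of size at most $2N/k$. A set of size at most $k$ meets each part at most once with probability at least $k!/k^k\ge e^{-k}$. There are $2^k$ possibilities for the parts it meets.

So there are disjoint sets $T_1,\dots,T_r\subseteq[N]$, with $r\le k$ and $|T_i|\le2N/k$, such that at least $e^{L-2k}$ members of $F$ consist of exactly one element from each $T_i$. View these members as sequences in $T_1\times\dots\times T_r$.

Consider any nonempty family $G$ of sequences of length $i$. Let $\nu_m$ count the prefixes of length $i-1$ with at least $m$ continuations. Then $\sum_m\nu_m=|G|$, while $\sum_{m\geq1} m^{-1-1/t}\le1+t$. Hence some $m_i\ge1$ satisfies

$$\nu_{m_i}\ge\frac{|G|}{(1+t)\,m_i^{1+1/t}}.$$

Keep those prefixes, with exactly $m_i$ continuations each. Do this for $i=r$, then for the family of kept prefixes, and so on down to $i=1$.

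We obtain $F'\subseteq F$ in which every prefix of length $i-1$ has exactly $m_i$ continuations. There is only one empty prefix, so $1\ge e^{L-2k}(1+t)^{-k}\prod_i m_i^{-1-1/t}$. Therefore

$$L\ge\sum_i\log m_i\ge L-k\big(3+\log(1+t)\big)\ge(1-5\omega^2)L.\tag{5}$$

The prior is uniform on $F'$. Write $A=(A_1,\dots,A_r)$ for the random flip set.

*Step 2: the measure.* Let $\Lambda$ equal $\lambda$ with probability $1-\beta$ and $-\lambda$ otherwise. Then $\mathbb E\Lambda=K$ and $\mathbb Ee^{\omega\Lambda}\le1+\omega K(1+C_1\omega)$, where $C_1=\lambda^2e^\lambda/K$. Define

$$w_i=\max\Big\{0,\ \frac{\log m_i-\omega^{-1}\log(1/\omega)}{1+C_1\omega}\Big\},\qquad W=\sum_iw_i,\qquad n'=n+\lceil\omega n\rceil.$$

By (5) and $k\omega^{-1}\log(1/\omega)\le L\omega$, we have $(1-C\omega)L\le W\le L$. We may assume $W\ge L/2$. Since $n\ge t\ge1/\omega$, we also have $n'\le(1+2\omega)n$.

Give each element of $T_i$ mass $w_i/(Kn')$, and all other coordinates mass zero. The total mass is at most $2Nt/(Kn)\le1$. Every member of $F'$ has the same mass $p=W/(Kn')$, and

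$$nKp\ge(1-C\omega)L.\tag{6}$$

*Step 3: the information in $n'$ observations.* Extend the observations to $Z=(Z_1,\dots,Z_{n'})$. We claim that $I(A;Z)\ge W-k$.

Let $Z^{(i)}$ be obtained by blanking the observations with index outside $T_i$. The chain rule and data processing give

$$I(A;Z)\ge\sum_iI(A_i;Z^{(i)}\mid A_{<i}).$$

It suffices to show that the $i$-th term is at least $w_i-1$, and we may assume $w_i>0$.

Given $A_{<i}$, the element $A_i$ is uniform among $m_i$ candidates, and it alone determines the law of $Z^{(i)}$. For a candidate $j$, let $\ell_j$ be the likelihood ratio of $Z^{(i)}$ when $j$ is flipped, relative to no element of $T_i$ being flipped. Given $A_i$, the observed indices and the labels at $A_i$, each $\ell_j$ with $j\ne A_i$ has mean one. Jensen's inequality gives

$$I(A_i;Z^{(i)}\mid A_{<i})=\mathbb E\log\frac{\ell_{A_i}}{m_i^{-1}\sum_j\ell_j}\ge\mathbb E\log\ell_{A_i}-\mathbb E\log\Big(1+\frac{\ell_{A_i}}{m_i}\Big).$$

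The variable $\log\ell_{A_i}$ is a sum of $n'$ independent terms. Each is a copy of $\Lambda$ with probability $w_i/(Kn')$ and zero otherwise. Its mean is therefore $w_i$. Using $\log(1+y)\le y^\omega/\omega$,

$$\mathbb E\log\Big(1+\frac{\ell_{A_i}}{m_i}\Big)\le\frac1\omega\exp\big(\omega w_i(1+C_1\omega)-\omega\log m_i\big)=1.$$

This proves the claim.

*Step 4: the information in one more observation.* Let $\Delta_l=I(A;Z_{l+1}\mid Z_{\le l})$. This is the conditional entropy of $Z_{l+1}$ given $Z_{\le l}$ minus a constant, so it is nonincreasing in $l$.

Let $g:[N]\to[0,1]$ be computed from $Z_{\le l}$. It defines a forecast of $Z_{l+1}$ in which the label at $j$ differs from $c_j$ with probability $\beta+\gamma g(j)$. Conditional mutual information is at most the expected Kullback–Leibler divergence from the law given $A$ to any such forecast. Hence

$$\Delta_l\le\mathbb E\sum_j\mu(j)\,\phi_\beta\big(|g(j)-\mathbb 1_A(j)|\big).\tag{7}$$

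Taking $g=0$ gives $\Delta_l\le Kp$. By Step 3,

$$n'Kp-k\le\sum_{l<n'}\Delta_l\le nKp+(n'-n)\Delta_n.$$

Since $\frac{k}{(n'-n)Kp}=\frac{kn'}{(n'-n)W}\le\frac4{t\omega}\le4\omega$, we conclude that

$$\Delta_n\ge(1-4\omega)Kp.\tag{8}$$

*Step 5: the error.* Condition on the estimator's internal randomness, and let $\hat A$ be the flip set of $\hat V$. With $g=\mathbb 1_{\hat A}$, (7) and (8) give $\mathbb E\mu(\hat A\triangle A)\ge(1-4\omega)p$. Together with (6), this proves the first part of (2).

For the second part, let $B=\hat A$ if $\mu(\hat A)\le2p$, and $B=\emptyset$ otherwise. Take $g=\tau\mathbb 1_B$ with $\tau=\sqrt\omega$. Convexity gives $\phi_\beta(1-\tau)\le(1-\tau)K$. So (7), (8) and Lemma 10(i) yield

$$(1-4\omega)Kp\le Kp-\tau K\,\mathbb E\mu(A\cap B)+Kp\tau^2/\beta.$$

Thus $\mathbb E\mu(A\cap B)\le(4+1/\beta)\sqrt\omega\,p$.

If $\mu(\hat A\triangle A)\le(1-\omega^{1/4})p$, then $B=\hat A$ and $\mu(A\cap B)\ge\omega^{1/4}p$. By Markov's inequality, this has probability at most $(4+1/\beta)\omega^{1/4}$. Applying (6) completes the proof. ∎

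## D. Proofs of Theorems 1 and 2

**Lemma 12.** *There is $t_1=t_1(\beta)$ such that, if $n\ge d$ and $t=L(n)/d\ge t_1$, the following holds. There is a prior on strongly $\beta$-bounded distributions under which, for every learner, $\xi=\lambda n\,\mathrm{ex}_P(\hat h_n)/L(n)$ satisfies (2), with a larger $C$.*

**Proof.** Let $m=\lfloor n/((1+2/K)t)\rfloor$. By (1), $n/d\ge e^{t-1}$, so $m\ge d$ for large $t$. Lemma 9(ii) gives $N\le m$, $x\in\mathcal X^N$ and a family $F\subseteq H[x]$ in a ball of radius $d$, with $\log|F|\ge L(n)-d\log(Ct)$.

Discard at most half of $F$ so that all its patterns give $x_1$ the same label $y_1$. Then $(1-C\omega(t))L(n)\le\log|F|\le L(n)$. In particular, $t'=\log|F|/d$ lies in $[t/2,t]$ and $\omega(t')\le\sqrt2\,\omega(t)$.

Apply Lemma 6 with $k=d$. Read an observation $(j,y)$ as the example $(x_j,y)$, and a blank as $(x_1,y_1)$. The resulting distribution is strongly $\beta$-bounded, with Bayes labels given by $V$ on its support. Every classifier satisfies $\mathrm{ex}_P(h)\ge\gamma\mu\{j:h(x_j)\ne V_j\}$. Since $\gamma\lambda=K$, the claim follows. ∎

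**Proof of Theorem 1.** Let $t=L(n)/d\ge\log2$. The claimed remainder equals $CL(n)\omega(t)$.

For the upper bound, apply Theorem 5 with $\eta=\beta\omega(t)/5\le\beta/4$. Then $\log(1/(\gamma\eta))\le C\,\mathrm{Log}\,t$, and both error terms are at most $CL(n)\omega(t)$.

The lower bound follows from Lemma 12 when $t\ge t_1$. For $t<t_1$ it is trivial once $C\ge1/\omega(t_1)$. Finally, if $\mathfrak s=\infty$, then $t\to\infty$ by (1). ∎

**Proof of Theorem 2.** *Upper bounds.* Lemma 9(ii), monotonicity of $L$ and the inequality $\log(ey)\le y$ give, for all $n$,

$$L(n)\le L_\varepsilon+\gamma\eta\,n\varepsilon+d\log\frac1{\gamma\eta}.$$

Take $\eta\le\beta/4$ small enough that $1+C\eta\le2$ in Theorem 5, and recall that $2\gamma\le\lambda$. With probability at least $1-\delta$, we then have $\lambda n\,\mathrm{ex}_P(\hat h_n)\le Q+\eta\lambda n\varepsilon$, where

$$Q=(1+C\eta)L_\varepsilon+\frac{Cd}\eta\log\frac1{\gamma\eta}+\frac C{\eta^2}\log\frac2\delta.$$

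Therefore $\mathcal M(\varepsilon,\delta)\le\lceil Q/((1-\eta)\lambda\varepsilon)\rceil$.

For (a), choose $\eta$ small in terms of $\beta$ and $\zeta$, and then $M$ large. For (b), replace $\beta$ by $\max\{\beta,1/4\}$, which changes $\gamma$ by a factor of at most two, and take $\eta$ to be a small absolute constant. The upper bound in (c) follows from (b) and $L_\varepsilon\ge d\log2$.

*Lower bounds.* Let $n=\lfloor(1-\zeta)L_\varepsilon/(\lambda\varepsilon)\rfloor$, and suppose that $L_\varepsilon/d$ is large in terms of $\beta$ and $\zeta$. Then $n\ge\lceil d/\varepsilon\rceil$, so $L(n)\ge L_\varepsilon$. By Lemma 12, for every learner there is a distribution under which

$$\lambda n\,\mathrm{ex}_P(\hat h_n)>(1-\zeta)L(n)\ge\lambda n\varepsilon$$

with probability greater than $1-\zeta\ge\delta$. A learner can discard examples, so smaller samples also fail. Hence $\mathcal M(\varepsilon,\delta)\ge n+1$, which proves (a).

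This argument used only that $L_\varepsilon/d$ is large. In the range of (c), noiseless distributions on a shattered set also give $\mathcal M=\Omega((d+\log(1/\delta))/\varepsilon)$ (Blumer et al., 1989; Ehrenfeucht et al., 1989). The two lower bounds together prove (c). ∎

## E. Proof of the Universal Upper Bound (Theorem 7)

We may assume $\alpha(H)<\infty$. Fix $a>\alpha(H)$.

**The game.** In round $j$, the adversary presents an $a$-node $(x,F)$ of size at least $j$, and the learner replies with some $v\in F$. The learner wins if, after finitely many rounds, no concept in $H$ realizes all its replies.

The learner's winning set is finitely decidable, so the game is determined. A winning strategy for the adversary would give an infinite $a$-dense tree. Hence the learner has a winning strategy.

We use Theorem B.1 of Bousquet et al. (2021). It states that the winning strategy can be taken universally measurable if the adversary moves in Polish spaces, the learner moves in countable sets, and the learner's winning set is finitely decidable and coanalytic. Here the adversary moves in a countable disjoint union of powers of $\mathcal X$, a reply can be coded by an integer, and realizability of a finite labeled sequence is an analytic condition. Fix such a strategy.

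A *position* is a finite play that follows the strategy. A finite labeled sequence *avoids* a position if no tuple $(x,y)$ of its examples, with repetitions allowed, admits a legal next move $(x,F)$ whose reply is $y$. There are countably many conditions to check, so avoidance is universally measurable. It is also inherited by subsequences.

Suppose a position has at most $b$ rounds. Let $N\ge b+1$ and $x\in\mathcal X^N$. Then every ball $\mathcal B$ of radius at most $\sqrt{\log N}$ satisfies

$$\big|\{v\in\mathcal B:(x,v)\text{ avoids the position}\}\big|<N^a.\tag{9}$$

Otherwise this set would form a legal move with $x$, and the reply to that move would contradict avoidance.

**Running the game on data.** Given labeled examples $z_1,z_2,\dots$, start at the empty position. At time $i$, if $(z_1,\dots,z_i)$ does not avoid the current position, play the first witnessing move in a fixed enumeration, together with its reply. Otherwise do nothing. After $b$ examples, the position has at most $b$ rounds.

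Fix a weakly $\beta$-bounded $P$, and call $(X,h^\star(X))$ a *clean* example. Call a position *good* if every finite clean sample almost surely avoids it.

On an infinite clean sample, the position almost surely changes only finitely often. Otherwise we would have an infinite play of the winning strategy in which every finite set of replies is realizable.

If the position at time $b$ is not good, then almost surely some later block of examples fails to avoid it, and so the position changes after time $b$. The probability of a change after time $b$ tends to zero. Hence there is $b^*=b^*(a,P)$ such that, for $b\ge b^*$, a clean batch of size $b$ yields a good position with probability at least $3/4$.

**A partial class with small entropy.** Fix $b$ and set aside $M=\lceil8\log n\rceil$ batches of $b$ instances. Run the game on all $2^b$ labelings of each batch. A batch *accepts* a labeled sequence if the sequence avoids at least one of the resulting positions.

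Let $\tilde H$ consist of the finitely supported partial concepts whose graphs are accepted by at least half of the batches. Since avoidance is inherited, $v\in\tilde H[x]$ exactly when $v$ is consistent on repeated points and at least half of the batches accept $(x,v)$.

Let $N\ge b+1$. By (9), each batch accepts at most $2^bN^a$ patterns in a ball of radius $\sqrt{\log N}$. By double counting, $\tilde H[x]$ has at most $2^{b+1}N^a$ patterns in that ball.

Choose an integer $d=d(a,b)\ge b+1$ with $\binom d{\lfloor\sqrt{\log d}\rfloor}>2^{b+1}d^a$. Then $\tilde H$ shatters no set of size $d$. For $N\ge e^{d^2}$, the count above applies to balls of radius $d$. So, whatever the batches are,

$$\mathrm{VC}(\tilde H)\le d,\qquad\log\Pi_{\tilde H}(n,d)\le a\log n+O_{a,b}(1).$$

Suppose $b\ge b^*$. By Hoeffding's inequality, with probability at least $1-e^{-M/8}\ge1-1/n$, the clean labelings of at least half of the batches yield good positions. On this event, $P$ is weakly $\beta$-bounded for $\tilde H$.

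Define $\hat h^{a,b,\beta'}_n$ by running Algorithm 1 on the remaining examples, with class $\tilde H$, noise bound $\beta'$ and $\eta=\min\{\beta'/4,(\log n)^{-1/2}\}$. For $b\ge b^*$ and $\beta'\ge\beta$, Theorem 5 gives

$$\limsup_n\frac n{\log n}\,\mathbb E\,\mathrm{ex}_P(\hat h_n^{a,b,\beta'})\le\frac a{\log((1-\beta')/\beta')}.\tag{10}$$

**Selecting the parameters.** Enumerate the triples $(a,b,\beta')$ with $a>\alpha(H)$ rational, $b\in\mathbb N$ and $\beta'\in(0,1/2)$ rational. Hold out $m=\lceil n/\sqrt{\log n}\rceil$ examples. Train the learners of the first $J=\lceil\log n\rceil$ triples on the other examples, and return the classifier with the smallest hold-out error. Whenever the sample is too small for a prescribed split, that learner returns an arbitrary classifier.

Condition on the $J$ classifiers. Let $e_j$ and $\hat e_j$ be their true and hold-out excess errors. On one example, the excess loss lies in $[-1,1]$, has mean $e_j$, and has second moment at most $e_j/\gamma$.

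Fix $\zeta\in(0,1)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E\exp\big(\zeta\gamma m((1-\zeta)e_j-\hat e_j)\big)\le1$. Hence

$$\mathbb E\max_{j\le J}\big((1-\zeta)e_j-\hat e_j\big)\le\frac{\log J}{\zeta\gamma m}.$$

For every fixed $j\le J$, it follows that

$$(1-\zeta)\,\mathcal E(n,P)\le\mathbb Ee_j+\frac{\log J}{\zeta\gamma m}.$$

The last term is $o(\log(n)/n)$, and $m=o(n)$. Every fixed triple is eventually among the first $J$. Apply (10) to a triple with $b\ge b^*(a,P)$ and $\beta'\ge\beta$, and let $a\downarrow\alpha(H)$, $\beta'\downarrow\beta$ and $\zeta\downarrow0$. The learner depends on neither $P$ nor $\beta$. ∎

## F. Proof of the Universal Lower Bound (Theorem 8)

Take an infinite $a$-dense tree, and prune it so that each node of size $N$ has exactly $\lceil N^a\rceil$ patterns. Keep only one edge out of the root, and let $(x_0,y_0)$ be a labeled point on that edge.

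For a deep vertex $u$ carrying $(x_u,F_u)$ of size $N$, put

$$L_u=\log|F_u|,\qquad t_u=L_u/\lfloor\sqrt{\log N}\rfloor,\qquad n_u=\lceil N\log N\rceil.$$

As the depth grows, uniformly over the vertices at that depth,

$$t_u\to\infty,\qquad Nt_u/n_u\to0,\qquad L_u/\log n_u\to a.$$

So Lemma 6 applies at all sufficiently deep vertices, with sample size $n_u$. The total mass of the resulting measure $\mu_u$ tends to zero uniformly.

Set $\epsilon_1=1/2$. Given $\epsilon_j$, choose a depth $D_j$, larger than the previous ones, at which the lemma applies and every $\mu_u$ has mass at most $\epsilon_j$. Let $\bar n_j$ be the largest $n_u$ among the finitely many vertices at that depth, and set $\epsilon_{j+1}=\epsilon_j/(2\bar n_j)$. Then

$$\epsilon_j\le2^{-j},\qquad\bar n_j\sum_{i>j}\epsilon_i\le\epsilon_j.\tag{11}$$

Draw a random branch $B$. At its vertex $u_j$ of depth $D_j$, draw the outgoing pattern $V^j$ from the prior of Lemma 6. At all other vertices, follow a fixed edge.

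The distribution $P_B$ puts mass $\mu_{u_j}(i)$ on the $i$-th point of $x_{u_j}$, for all $i$ and $j$, with label $V^j_i$ flipped with probability $\beta$. The remaining mass goes to $(x_0,y_0)$.

Every finite path is realizable, so a point that occurs more than once receives the same Bayes label each time. A concept realizing the path through $V^j$ differs from the Bayes classifier on mass at most $\sum_{i>j}\epsilon_i$. Hence $P_B$ is strongly $\beta$-bounded.

Let $P_B^j$ be obtained by moving the mass of all levels beyond $j$ to $(x_0,y_0)$. By (11), samples of size $n_{u_j}$ from $P_B$ and $P_B^j$ can be coupled to agree with probability at least $1-\epsilon_j$.

Given $u_j$, a sample from $P_B^j$ can be simulated from the observations of Lemma 6. To do so, replace each blank by a draw from a distribution that depends only on $u_j$. Moreover, every classifier satisfies

$$\mathrm{ex}_{P_B}(h)\ge\gamma\,\mu_{u_j}\{i:h(x_{u_j,i})\ne V_i^j\}.$$

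By the second part of (2), with probability $1-o(1)$ over the branch and the sample,

$$\lambda n_{u_j}\,\mathrm{ex}_{P_B}(\hat h_{n_{u_j}})\ge(1-o(1))L_{u_j}\qquad(j\to\infty).$$

Since $y\mapsto\min\{1,y\}$ is concave, the variables

$$\xi_j(B)=\min\big\{1,\ \lambda n_{u_j}\mathcal E(n_{u_j},P_B)/L_{u_j}\big\}$$

satisfy $\mathbb E\xi_j\to1$. They are at most one, so a subsequence converges to one almost surely. Fix a branch on which it does. Along this subsequence $n_{u_j}\to\infty$ and $L_{u_j}/\log n_{u_j}\to a$, which proves the theorem. ∎

## G. Proof of Proposition 4

An infinite *star tree* is a tree as in Definition 3 in which each family consists of the $N$ neighbors of some center. An infinite *VCL tree* has $F=\{0,1\}^N$. In both cases it is enough to require that the node sizes tend to infinity with the depth, because skipping levels and discarding points gives the usual prescribed sizes.

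**(1)** After its first levels are dropped, a star tree is $1$-dense.

Conversely, consider an $a$-node and let $k=\lfloor\sqrt{\log N}\rfloor$. For fixed $r$ and large $N$, we have $N^a>(k+1)\,k!\,r^k$. So more than $k!\,r^k$ flip sets have the same size, which is at most $k$. By the sunflower lemma (Erdős & Rado, 1960), some $r+1$ of them have a common core and pairwise disjoint nonempty petals. One coordinate from each petal gives a star. Doing this at all deep vertices, with $r$ growing, turns an $a$-dense tree into a star tree.

**(2)** Lemma 9(i) with $q=1/2$ shows that a realizable $a$-node of size $N$ satisfies $N^a\le2^{d+\sqrt{\log N}}e^{L(N)}$. Let $N\to\infty$ along the tree, and use (1).

**(3)** Let $r=\lfloor a\rfloor+1$, $s=r-a\in(0,1]$ and $Q=e^2/s$. Form $G_N$ by including each $r$-subset of $[N]$ independently with probability $N^{-s}$.

The expected number of members inside a given $m$-set is at most $m^a(m/N)^s$. By the Chernoff bound, the probability that some $m$-set contains at least $Qm^a$ members is at most

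$$\Big(\frac{eN}m\Big)^m\Big(\frac eQ\Big(\frac mN\Big)^s\Big)^{Qm^a}\le e^{-6m}.$$

So for all large $N$ there is a family $G_N$ with $\Omega_a(N^a)$ members and with at most $Qm^a$ members inside each $m$-set. Its traces of size less than $r$ on an $m$-set number $O_a(m^{r-1})$. Thus it has $O_a(m^a)$ traces in total.

Build a tree in which each vertex at depth $j$ owns $N_0+j$ new points and has one outgoing edge for each member of $G_{N_0+j}$, where $N_0$ is large. For each finite path, include the concept that indicates the union of the chosen sets. For every $a'<a$, the deep part of this tree is $a'$-dense. Hence $\alpha\ge a$.

Now take $m$ points, of which $m_u$ belong to the vertex $u$. A nonempty trace is determined by the deepest vertex at which it is nonempty, together with its trace there. The number of traces is therefore at most $1+\sum_uO_a(m_u^a)=O_a(m^a)$. So the VC dimension is finite and $\alpha\le a$.

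For the last claim, place the classes for $a=1,2,\dots$ on disjoint domains, extend each concept by zero, and take the union. Then $\alpha=\infty$. A single label $1$ confines the concept to one VC class, so there is no infinite VCL tree.

**(4)** Let $k=\lfloor D/2\rfloor$ and $d=D+1$. Write a halfspace as the sign of $\langle w,(1,x)\rangle$. On a finite set, all these inner products may be taken nonzero.

*Upper bound.* The patterns in a ball of radius $d$ are within distance $2d$ of one of them, realized by some $w_0$. The points $z_i=(1,x_i)/\langle w_0,(1,x_i)\rangle$ lie in a $D$-dimensional affine space, and $w$ disagrees with $w_0$ at $x_i$ exactly when $\langle w,z_i\rangle<0$.

By Clarkson & Shor (1989), halfspaces cut off $O_D(n^{k})$ subsets of size at most $2d$ from $n$ points in $\mathbb R^D$. A small perturbation to general position preserves all strict separations. Hence $L(n)\le k\log n+O_D(1)$, and $\alpha\le k$ by part (2).

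*Lower bound.* For a $k$-subset $A\subseteq[N]$, let

$$g_A(s)=\tfrac12-\prod_{i\in A}(s-i)^2.$$

This polynomial has degree at most $D$. It is positive on $A$ and negative at every other integer, including $0$. So the points $(s,\dots,s^D)$ for $s\in[N]$ carry $\binom Nk$ patterns in a ball of radius $k$. This proves the formula for $L$.

To build a tree, maintain the nonempty open cone $\mathcal W\subseteq\mathbb R^{D+1}$ of parameters that strictly realize the current path. Identify $g_A$ with its coefficient vector, whose constant coordinate is negative. Choose an invertible linear map $T$ that sends $-e_0$ to a nonzero vector of $\mathcal W$ and the other basis vectors to sufficiently short vectors. Then $Tg_A\in\mathcal W$ for every $A$.

The vector $T^{-\top}(1,s,\dots,s^D)$ has inner product $g_A(s)$ with $Tg_A$. After a small perturbation, it is a nonzero multiple of some $(1,x_s)$. A negative multiple only flips that coordinate of the center.

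So $\mathcal W$ strictly realizes $\binom Nk$ patterns in a ball of radius $k$, and each of them leaves a nonempty open cone for the next level. Since $N$ can be taken arbitrarily large at every vertex, there is an infinite $a$-dense tree for every $0<a<k$. Hence $\alpha=k$. ∎
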